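# A SUBCUBIC METHOD FOR THE TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

> Given real supplies at some of $n$ places, real demands at the others, and a real unit cost on each route, the "transportation problem" asks for a cheapest shipping plan. Routes have no capacities. It is shown that, for any $\alpha>2.8$, an $O(n^\alpha)$ method for all-pairs shortest paths with real lengths yields a randomized method that solves this problem exactly in $O(n^\alpha)$ expected operations. With the shortest-path algorithm of Alman and Vassilevska Williams, the bound is $O(n^{2.998})$, whatever the sizes of the numbers.

## 1. INTRODUCTION

The transportation problem of Hitchcock [1], now also called discrete optimal transport, is the assignment problem with arbitrary amounts in place of single persons and jobs. Kuhn [2] solved the assignment problem by reducing it to simple problems with ratings 0 and 1. Munkres [3] bounded the work independently of the ratings, and the bound was later brought to $O(n^3)$ (see [4]). For arbitrary amounts, the first polynomial bound independent of the data is due to Tardos [8]. Orlin [10] obtained $O(n^3\log n)$.

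Recent almost-linear flow algorithms [20] pay for every digit of the data. Shortest paths with real lengths can now be found faster than by the classical methods [21, 22]. For the transportation problem with real data, however, we know of no published bound $O(n^{3-\varepsilon})$.

We prove one by reducing the problem to all-pairs shortest paths (Theorem 3). The method is randomized, and its answer is always correct. It applies to all minimum-cost flow problems without capacities. It gives no gain on sparse networks, and no practical speed is claimed.

Section 2 treats real costs with polynomially bounded integer amounts. Section 3 reduces the general problem to this case, to shortest paths, and to two smaller general problems. The method is assembled in Section 4, and Section 5 illustrates the reduction.

Several ideas are borrowed. Deleting arcs of large slack and contracting arcs of large flow come from [8] and [10]. Solving a sample and adding violated constraints is Clarkson's technique [12]. Our measure of progress is modeled on the volumetric and weighted barriers of [14, 18]. It is maximized by an iteration of Blahut's type [5], analyzed through entropic independence [19]. Sampling by effective resistance is from [17], and Lemma 5 is related to Eppstein's pivot search [16].

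**Notation.** A network has $n$ nodes, arcs $e=(i,j)$ with costs $c_e$, and demands $b_v$ of sum zero. Supplies are negative demands. Write $\partial x$ for inflow minus outflow. A *flow* is a vector $x\ge0$ with $\partial x=b$. Adapting Kuhn's terms, we call a vector $y$ on the nodes a *budget*. The *slack* of an arc is $s_e(y)=c_e+y_i-y_j$. The arc is *tight* if its slack is zero and *violated* if it is negative. A budget is *adequate* on a set of arcs if it violates none of them. Whenever $\partial x=b$,

$$c\cdot x=b\cdot y+\sum_e x_es_e(y).\tag{1}$$

An *operation* is an addition, subtraction or comparison of reals, a multiplication by a rational with $O(\log n)$ digits, or an ordinary operation on words of that length. The symbol $\tilde O$ hides powers of $\log n$. "With high probability" means with failure probability $O(n^{-10})$.

We use the following known results, where $m$ counts arcs.

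- **(T1)** Minimum-cost flow with polynomially bounded integer data, capacities allowed, is solved in $m^{1+o(1)}$ operations, with integral primal and dual solutions [20].
- **(T2)** Without capacities and with real data, primal and dual solutions are found in $O(n^3\log n)$ operations [10].
- **(T3)** Single-source distances, for real lengths without negative cycles, are found in $m^{1+o(1)}$ operations with high probability [21].
- **(T4)** By fast matrix multiplication [9], $O(n^{2.4})$ operations suffice to invert a polynomially conditioned matrix to inverse-polynomial accuracy [7]. They also suffice to find, for every node of a digraph, an in-tree spanning the nodes that can reach it [11].
- **(T5)** By dynamic trees [6], $O(m\log n)$ operations suffice to cancel all directed cycles in a flow. They also suffice to find a flow with the same demands on a forest within its support.
- **(T6)** All-pairs distances, for real lengths without negative cycles, are found by a Las Vegas algorithm in expected time $O(n^{2.998})$ [22, Theorem 35].

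## 2. THE SIMPLE TRANSPORTATION PROBLEM

In the *Simple Problem* the nodes are rows and columns, with an arc of real cost from every row to every column. Supplies and demands are positive integers, and the total supply $S$ is at most a fixed power of $n$. Constants may depend on that power, and $n$ is assumed large.

An arc set $E$ is *feasible* if it carries a flow. Every flow on $E$ is a convex combination of integral flows on $E$. Let $\mathrm{opt}(E)$ be the least cost on $E$, and let $\mathrm{opt}$ be the least cost overall. The *excess* of a budget adequate on $E$ is $\mathrm{exc}_E(y)=\mathrm{opt}(E)-b\cdot y$.

The costs may have very many different orders of magnitude. Our first lemma gains a few digits of accuracy, and the second skips irrelevant digits.

**LEMMA 1.** *Let $E$ be feasible, let $y$ be adequate on $E$, and let $Q\le n^{O(1)}$ be a positive integer. In $|E|^{1+o(1)}$ operations one can find an integral flow $x$ on $E$ and a budget $y'$ adequate on $E$ whose gap $c\cdot x-b\cdot y'$ is at most $\mathrm{exc}_E(y)/Q$.*

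PROOF. By binary search and (T1), find the least $t$ such that the arcs of slack at most $t$ are feasible. Applying (1) to an integral optimum gives $t\le\mathrm{exc}_E(y)$. If $t=0$, keep $y$ and take an integral flow on tight arcs.

Otherwise put $u=t/(SQ)$ and solve the problem with integer costs $\min(\lfloor s_e(y)/u\rfloor,\,S^2Q+1)$. These bounded integers are found by binary search. The optimum is at most $S^2Q$, so an integral optimal flow $x$ avoids the truncated arcs. If $\pi$ is the dual solution, then $y'=y+u\pi$ is adequate and has slack below $u$ on the support of $x$. The gap is at most $Su=t/Q$. ∎

**LEMMA 2.** *Let $E$ be feasible, and let $F\subseteq E$ have at most $B$ more connected components than $E$. In $\tilde O(|E|+B^3)$ operations one can find a budget $y$, adequate on $E$, with the following property. If some budget adequate on $E$ has excess at most $\eta$ and slack at most $\eta$ on $F$, then $\mathrm{exc}_E(y)\le7n^2S\eta$.*

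PROOF. Take a spanning forest of $F$ and a budget $\pi$ tight on it. Contract its trees, sum their demands, and give the arcs of $E$ the lengths $s_e(\pi)$. Keep loops, and keep only the shortest among parallel arcs. Let $-\varepsilon\le0$ be the least length of a closed walk with at most $n$ arcs, the empty walk included. Adding $\varepsilon$ to every length removes all negative cycles.

Let $z$ be an optimal budget for the resulting problem, and obtain $y$ from $\pi+z$ by adding $\varepsilon$ at every row. Then $y$ is adequate on $E$. Matrix powering and (T2), applied separately to each component, give the operation count.

Let $\bar y$ be a budget as in the statement. Then $\bar y-\pi$ varies by at most $n\eta$ on each tree. Let $\bar z$ be its value at one node of each tree. We have $s_e(\pi)+\bar z_i-\bar z_j\ge-2n\eta$ on $E$, and hence $\varepsilon\le2n^2\eta$. An acyclic optimal flow of the contracted problem has entries summing to at most $nS$, so $b\cdot z\ge b\cdot\bar z-2n^2S\eta$. Finally, $b\cdot(\pi+\bar z)\ge b\cdot\bar y-2nS\eta$. Together these give $b\cdot y\ge b\cdot\bar y-6n^2S\eta$. ∎

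These lemmas will mostly be applied to a sample of the arcs. To choose the sample we need a measure of progress. Put

$$k=\lceil n^{0.6}\rceil,\qquad \delta=n^{-6},\qquad p=1-1/\ln n .$$

For a positive vector $w$ on all arcs of the complete bipartite graph, regard $\kappa_e=w_e^{\,p}$ as a conductance. All our vectors $w$ have entries between $\delta$ and $S+1$, so $\kappa_e=\Theta(w_e)$. Let $Z(w)=\sum_T\prod_{e\in T}\kappa_e$, summed over spanning trees. Let $\mu$ be the corresponding distribution on trees, with marginals $\tau_e$. By Kirchhoff's formula, $\tau_e=\kappa_eR_e$, where $R_e$ is the effective resistance. If $\mathrm{cut}(U)$ denotes the arcs with exactly one end in $U$, then

$$R_e\ge1/\kappa(\mathrm{cut}(U))\qquad(e\in\mathrm{cut}(U)).\tag{2}$$

Define

$$g(w)=\ln Z(w)+\frac1n\sum_e\ln w_e,\qquad a_e(w)=p\tau_e+\frac1n .$$

Then $\partial g/\partial w_e=a_e/w_e$. The sum $A=\sum_e a_e$ is independent of $w$ and at most $2n$. For a feasible arc set $G$, put

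$$\Psi(G)=\max\{g(x+\delta):x\text{ a flow on }G\}.$$

Deleting arcs cannot increase $\Psi$, and $|\Psi|=O(n\log n)$.

Now fix an arc set $G$ that carries every optimal flow. We shall describe a *round* that is likely either to solve the problem or to lower $\Psi(G)$ by $k$.

For $t\ge0$, let $G(t)$ be the union of the supports of the integral flows on $G$ of cost at most $\mathrm{opt}+t$. Let $\theta$ be the least $t$ with $\Psi(G(t))\ge\Psi(G)-k$, and put $G'=G(\theta)$. Let $x'$ attain $\Psi(G')$. Primes on $w,\kappa,R,\mu,\tau,a$ refer to $w'=x'+\delta$. These objects are used only in the analysis, and they do not depend on the random choices of the round.

Maximality gives $\sum_e a'_e(\tilde x_e+\delta)/w'_e\le A$ for every flow $\tilde x$ on $G'$. Each arc of $G'$ carries at least one unit in some such flow, and $a'_e\ge1/n$. Therefore

$$x'_e\ge1/(4n^2)\qquad(e\in G').\tag{3}$$

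In particular, $x'(\mathrm{cut}(U))=\Theta(\kappa'(\mathrm{cut}(U)))$ whenever the cut contains an arc of $G'$.

**LEMMA 3.** *From $G$ alone, in $n^{2.4+o(1)}$ operations, one can find flows $x^\circ,x^{\circ\circ}$ on $G$, both at least $1/(4n^2)$ on every arc used by any flow on $G$, with the following property. Put*

$$a=a(x^\circ+\delta),\qquad w=x^{\circ\circ}+\delta,\qquad r_e=w'_e/w_e .$$

*Call $e$ good if both $a_e/a'_e$ and $a_er_e/a'_e$ lie in $[\frac12,2]$, and bad otherwise. Then*

$$\sum_{e\text{ bad}}(a_e+a'_e+a_er_e)\le M:=\lceil210\,k\ln n\rceil .\tag{4}$$

PROOF. Given any weight vector $a$ of the above kind, we can find a flow $x$ on $G$ such that $w=x+\delta$ satisfies

$$\sum_e a_e(\tilde x_e+\delta)/w_e\le A+k\quad\text{for all flows }\tilde x\text{ on }G.\tag{5}$$

To do so, replace $a_e\ln(x_e+\delta)$ by a concave piecewise linear function whose slopes are within a factor $1\pm k/(10n)$ of the true derivative. This needs $\tilde O(n/k)$ pieces, with slopes and breakpoints that are multiples of a fixed inverse polynomial. Maximizing the sum is an instance of (T1) with $\tilde O(n^{2.4})$ arcs. At the maximum, some supergradient $h$ satisfies $h\cdot(\tilde x+\delta)\le h\cdot w$ for all $\tilde x$. This gives (5), and the stated lower bound on $x$ follows as in (3). Only approximations to $a$ are needed, here and later. They are obtained by inverting a Laplacian with (T4).

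Start with $w_0\equiv1$, and obtain $w_j$ by this procedure from $a(w_{j-1})$. Let $K_j$ be the relative entropy $\mathrm{KL}(\mu'\Vert\mu_j)$, so that $K_0\le n\ln n$. Write $d(\xi,\xi')=\xi'\ln(\xi'/\xi)-\xi'+\xi\ge0$. Fix $j\ge1$, and put $a=a(w_{j-1})$ and $r=w'/w_j$. From the definitions,

$$-k\le g(w')-g(w_j)=\sum_e a'_e\ln r_e-K_j .$$

By (5) with $\tilde x=x'$,

$$\sum_e a'_e\ln r_e\le\sum_e d(a_e,a'_e)-\sum_e d(a_er_e,a'_e)+k .$$

Hence

$$K_j+\sum_e d(a_er_e,a'_e)\le\sum_e d(a_e,a'_e)+2k.\tag{6}$$

Let $\tau$ be the marginals of $\mu_{j-1}$, and put $z_e=\tau'_e/\tau_e$. The matrix-tree theorem and the concavity of $\ln\det$ give

$$\ln \mathbb E_{\mu_{j-1}}\prod_{e\in T}z_e\le\sum_e\tau_e(z_e-1)=0 .$$

The variational formula for relative entropy then gives $K_{j-1}\ge\sum_e\tau'_e\ln z_e=\sum_e d(\tau_e,\tau'_e)$. Since $d$ is convex and homogeneous,

$$\sum_e d(a_e,a'_e)\le pK_{j-1}.\tag{7}$$

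Thus $K_j\le pK_{j-1}+2k$. For $j=\lceil\ln^2n\rceil+1$ we get $K_{j-1}\le3k\ln n$, and the two sums in (6) total at most $7k\ln n$. Finally, $d(\xi,\xi')\ge(\xi+\xi')/10$ whenever $\xi/\xi'\notin[\frac12,2]$. So each term of (4) is at most $30\,(d(a_e,a'_e)+d(a_er_e,a'_e))$. The flows of iterations $j-1$ and $j$ are as required. ∎

Discard from $G$ the arcs on which $x^{\circ\circ}$ vanishes, since no flow uses them. Put $V=nM=\tilde O(n^{1.6})$. A good arc has $r_e\ge1/4$, whereas an arc of $G\setminus G'$ has $w'_e=\delta$. Together with (3) and (4), this gives

$$\#\{\text{bad arcs}\}\le V,\qquad\sum_{e\text{ bad}}r_e\le V,\tag{8}$$

$$e\in G'\ \text{ and }\ w_e\le8x'_e\quad\text{for every good arc }e\in G.\tag{9}$$

Form two random subsets of $G$, making all choices independently. The set $F_0$ contains $e$ with probability $\min(1,Ca_e\ln n)$, where $C$ is a large constant. The set $H$ contains $e$ with probability $\min(1,n^{0.8}a_e)$.

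**LEMMA 4.** *With high probability $|F_0\cup H|=O(n^{1.8})$ and the following hold.*

*(a) $F_0$ has the same components as $G$ and contains $O(M\log n)$ bad arcs.*

*(b) Every budget adequate on $H$ violates $\tilde O(n^{1.2})$ arcs of $G$.*

*(c) If no arc of $H\cap G'$ leaves a node set $U$, then the good arcs leaving $U$ have $x'$-weight at most $x'(\mathrm{cut}(U))/24$.*

PROOF. The counts of sampled arcs follow from Chernoff's bound and (4). For the conductances defining $a$, the arcs of $G$ hold a constant share of every cut they meet. By (2), they have $a$-weight $\Omega(1)$ in that cut. A connected graph has $n^{O(\beta)}$ cuts within a factor $\beta$ of its minimum [15], so a union bound proves (a).

For (b), there are $\exp(O(n\log n))$ possible sets of violated arcs, since they are determined by an arrangement of at most $n^2$ hyperplanes in $\mathbb R^n$. The sample $H$ misses a set of size $\ell$ with probability at most $\exp(-\ell n^{-0.2})$.

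For (c), we may assume that the cut meets $G'$. Fix powers of two $\lambda$ and $\beta$, with $\beta\ge1$. Consider the sets $U$ with $\lambda/2<\kappa'(\mathrm{cut}(U))\le\lambda$, and the class of arcs with $\beta/2<\lambda R'_e\le\beta$. By (2), these classes cover the cut. There are $O(\log n)$ relevant values of each parameter.

We count the possible sets of class arcs leaving $U$. Write $\mathcal E(f)=\sum_e\kappa'_e(f_i-f_j)^2$, and start with $f=0$. Suppose that $\mathbf 1_U-f$ differs by at least $1/2$ across a class arc $e$. Add to $f$, with the matching sign, the electrical potential of voltage $1/2$ between the ends of $e$. This lowers $\mathcal E(\mathbf 1_U-f)$ by at least $1/(4R'_e)\ge\lambda/(4\beta)$. The process therefore stops within $4\beta$ steps. At the end, a class arc leaves $U$ exactly when $f_i-f_j>1/2$. Hence there are at most $(2n^2+1)^{4\beta}$ possibilities.

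If (c) fails for $U$, then in some class the set $Y$ of good arcs of $G'$ leaving $U$ has $\kappa'(Y)=\Omega(\lambda/\log n)$. Consequently $a(Y)\ge p\,\tau'(Y)/2=\Omega(\beta/\log n)$. The sample $H$ misses such a set with probability $\exp(-\Omega(n^{0.8}\beta/\log n))$, and a union bound completes the proof. ∎

We next need to find violated arcs without reading all of $G$. For a given budget, define

$$N(\rho)=\sum_{e\in G}\min(1,\,w_e|s_e|/\rho),$$

extended by continuity to $\rho=0$. This function is nonincreasing.

**LEMMA 5.** *After $\tilde O(n^2)$ operations of preparation, there is a search with the following behavior. Given a budget adequate on $H$, it chooses $\rho\ge0$ and returns exactly the arcs of $G$ with $w_es_e<-\rho$. With high probability, $\rho\le\rho_0$ for every $\rho_0$ with $N(\rho_0)\le100V$. If Lemma 4(b) holds, its expected cost is $\tilde O(n^{1.8})$. The budget may depend on earlier outputs.*

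PROOF. Draw a fresh sample of $G$ at rate $1/n$, and let $\rho$ be the least value at which the sampled part of $N$ is at most $200M$. Apply Chernoff's bound at the least arguments where $N\le100V$ and where $N\le400V$. With high probability, $\rho$ is at most the first of these and $N(\rho)\le400V$.

For the preparation, divide $G$ into $O(\log n)$ classes of the form $\bar w\le w_e<2\bar w$. In each class, sample at rate $n^{-0.8}$ and take a spanning forest of the sample. The expected number of class arcs joining different trees is at most $n^{1.8}$ [13]. These arcs are inspected directly in every search.

Let $\pi$ be a budget tight on the forest, and number the nodes of each tree in preorder. For every product of two dyadic intervals, store the least value of $s_e(\pi)$ among its class arcs. We can then list the entries of any rectangle that lie below a given value, at polylogarithmic cost per query and per entry.

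Given $y$, put $\psi=y-\pi$ and $t=\rho/(4\bar w)$. Across a forest arc, $\psi$ changes by $|s_e(y)|$. Cut each preorder greedily into intervals on which $\psi$ varies by at most $t$. A tour of a tree uses each arc twice, so the number $J$ of cuts is at most $2\sum\min(1,|s_e(y)|/t)$, summed over the sampled class arcs. The terms are independent, and the mean of this bound is at most $8N(\rho)n^{-0.8}$. Hence $\mathbb E J^2=\tilde O(n^{1.6})$.

For each ordered pair $I,I'$ of intervals in the same tree, list the class arcs from $I$ to $I'$ with

$$s_e(\pi)+\max_I\psi-\min_{I'}\psi<0 .$$

There are $O(n+J^2)$ such pairs. Every listed arc is violated, so Lemma 4(b) bounds their number. Every arc with $s_e(y)<-2t$ is listed, and this includes all the required ones. Return only those with $w_es_e<-\rho$. The output is thus independent of the forests, and so are all later budgets. ∎

The round starts with $F=F_0$. It lets $E$ consist of $F_0$, $H$, and a feasible forest in $G$ found by (T1) and (T5). Put $\Lambda=64Sn^4$. One *step* is the following.

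1. Apply Lemma 2 to $E$ and $F$.
2. Apply Lemma 1 to the result, with $Q=14n^2S\Lambda$. Call the output $x,y$, and its gap $\gamma$.
3. Remove from $F$ an arc of largest slack $\sigma$ under $y$. If $F$ is empty, put $\sigma=0$.
4. Search with $y$ by Lemma 5, and add the returned arcs to $E$.

The budget $y$ can serve as the comparison budget in Lemma 2, with $\eta=\max(\gamma,\sigma)$. Hence $\gamma\le\max(\gamma,\sigma)/(2\Lambda)$, which implies

$$\gamma\le\sigma/(2\Lambda).\tag{10}$$

Call the step *successful* if $\gamma\le\theta$ and $|s_e(y)|\le2\Lambda\theta$ for all $e\in G'$.

**LEMMA 6.** *Let $B$ be a sufficiently large constant multiple of $M\lceil\ln n\rceil$. With high probability, at least half of the first $B$ steps are successful.*

PROOF. Assume the conclusions of Lemmas 4 and 5. Let $y^*$ be an optimal budget on $G$. By (1) and the definition of $G'$, we have $0\le s_e(y^*)\le\theta$ on $G'$. Thus $c\cdot x'\le\mathrm{opt}+S\theta$.

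Consider one step. Write $s=s(y)$, with positive and negative parts $s^\pm$, and put $P_\pm=\sum_e x'_es_e^\pm$. Since $b\cdot y\ge\mathrm{opt}-\gamma$, identity (1) gives

$$P_+\le P_-+\gamma+S\theta.\tag{11}$$

*Case 1: $P_-\le8Sn^2(\gamma+\theta)$.* By (3) and (11), $|s_e|\le\Lambda(\gamma+\theta)$ on $G'$. If the removed arc lies in $G'$, or if $F$ was empty, then (10) gives $\gamma\le\theta$ and the step is successful. Otherwise, by (9), a bad arc of $F_0$ was removed. That can happen only $O(M\log n)$ times.

*Case 2: $P_->8Sn^2(\gamma+\theta)$.* Put $\phi=y-y^*$ and $D=\sum_e x'_e|\phi_i-\phi_j|$. Then

$$D\le P_++P_-+S\theta\le3P_-,\qquad s_e^-\le(\phi_j-\phi_i)^+\quad(e\in G').$$

We show that at least half of $P_-$ comes from bad arcs returned by the search.

First consider the good arcs, and the level sets $U_z=\{v:\phi_v\le z\}$. An arc of $H\cap G'$ is not violated, so it has $\phi_j-\phi_i\le\theta$. Hence Lemma 4(c) applies to $U_z$ for all $z$ outside a set of measure at most $n^2\theta$. Integrating over $z$ shows that the good arcs contribute at most $D/24+Sn^2\theta\le P_-/4$.

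Next put $\rho_0=P_-/(4V)$. By (8) and (9),

$$N(\rho_0)\le V+8(P_++P_-)/\rho_0\le97V .$$

The search therefore uses a threshold $\rho\le\rho_0$. The bad arcs that it does not return contribute at most $\rho\sum_{e\text{ bad}}r_e\le P_-/4$.

The returned bad arcs thus contribute at least $P_-/2$. Now let $e\in G'$. By (2) and (3), every level cut containing $e$ has $x'$-weight $\Omega(1/R'_e)$. Integrating gives $x'_e|\phi_i-\phi_j|=O(\tau'_eD)$. It follows that the returned bad arcs have $\tau'$-weight $\Omega(1)$. They are new to $E$, because $y$ is adequate on $E$. By (4), Case 2 occurs $O(M)$ times. ∎

We cannot recognize a successful step, so we perform a number of steps chosen uniformly from $1,\dots,B$. Let $x,y,\gamma$ come from the last one.

To finish the round, test numbers $\varepsilon$ as follows. Give the arcs of $G$ the lengths $c_e+\varepsilon$. Add the reverse of each arc used by $x$, with length $-c_e+\varepsilon$. Run (T3) from a new source joined to all nodes, for at most $n^{2.4}$ operations. The test passes if the output is a budget with slack at least $-\varepsilon$ on $G$ and at most $\varepsilon$ on the support of $x$. Adding $\varepsilon$ at the rows then gives a budget adequate on $G$, of excess at most $2S\varepsilon$. Since $x$ is integral, there is no negative cycle when $\varepsilon\ge c\cdot x-\mathrm{opt}$, and the test then passes with high probability.

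Make a binary search for a small passing value among the numbers $2S\gamma$ and $2S|s_e(y)|$, $e\in G$. If none is found, abandon the round. Otherwise apply Lemma 1 on $G$ to the resulting budget, with $Q=16S^3\Lambda$. Let $\gamma^+$ be the new gap. If $\gamma^+=0$, the new flow is optimal. If not, delete from $G$ all arcs whose new slack exceeds $\gamma^+$. By (1), no integral optimal flow uses these arcs, so the deletion is always safe.

**THEOREM 1.** *The Simple Problem can be solved by a Las Vegas algorithm in $n^{2.8+o(1)}$ expected operations.*

PROOF. Start with all arcs and repeat rounds. By Lemma 6, with probability at least $1/3$ the last step of a round is successful and all tests behave as described. Suppose this happens.

Put $\eta=\max(\gamma,\max_{e\in G'}|s_e(y)|)$, so that $\eta\le2\Lambda\theta$. An optimal flow lies in $G'$, and (1) gives $c\cdot x-\mathrm{opt}\le2S\eta$. The number $2S\eta$ is a candidate, and it passes along with all larger ones. The binary search therefore yields excess at most $8S^2\Lambda\theta$, and $\gamma^+\le\theta/(2S)$.

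If the algorithm does not stop, then $\theta>0$ and every flow on the remaining arcs costs at most $\mathrm{opt}+\theta/2$. Every such flow lies in $G(\theta/2)$. By the minimality of $\theta$, the value of $\Psi$ has fallen by more than $k$.

The expected number of rounds is thus $\tilde O(n/k)=\tilde O(n^{0.4})$. A round uses $n^{2.4+o(1)}$ operations for its preparation and its finish. It has at most $B=\tilde O(n^{0.6})$ steps. By Lemma 4(b), $|E|=\tilde O(n^{1.8}+Bn^{1.2})=\tilde O(n^{1.8})$ throughout. By Lemma 4(a), $F$ has at most $B$ more components than $E$. Each step therefore costs $n^{1.8+o(1)}$ in expectation. Even in the improbable events a round costs only $O(n^4)$, so they do not affect the bound. ∎

## 3. THE GENERAL TRANSPORTATION PROBLEM

In the *General Problem* there is an arc between every ordered pair of distinct nodes. Costs and demands are arbitrary reals, and no cycle has negative cost. Goods may pass through intermediate nodes.

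This includes Hitchcock's problem. Indeed, any missing arc may be given the cost $n\max|c_e|+1$. This creates no negative cycle, and an optimal flow uses such an arc only if the original problem is infeasible.

The first lemma is a constructive form of the proximity principle used in [10].

**LEMMA 7.** *Let $\bar x$ be an optimal flow for demands $\bar b$. Let $\Phi$ be a possibly empty set of arcs on which $\bar x_e>\|b-\bar b\|_1$. Let $\tilde x$ be optimal for $b$ when the signs on $\Phi$ are unrestricted. Then in $O(n^2\log n)$ operations one can find an optimal flow $x$ for $b$ with $|x_e-\bar x_e|\le\|b-\bar b\|_1/2$ on every arc.*

PROOF. Read the negative entries of $\tilde x-\bar x$ as flow on reversed arcs. By (T5), write $\tilde x-\bar x=h+q$, where $h$ is acyclic, $q$ is a circulation, and both agree in sign with $\tilde x-\bar x$. Then $h$ is a sum of paths of total value $\|b-\bar b\|_1/2$.

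The vector $x=\bar x+h$ is therefore nonnegative on $\Phi$. It is nonnegative elsewhere because it lies between $\bar x$ and $\tilde x$. Similarly, $\bar x+tq$ is a flow for $\bar b$ when $t>0$ is small, so $c\cdot q\ge0$. Hence $c\cdot x\le c\cdot\tilde x$, and $x$ is optimal. ∎

Let $L$ consist of $\lceil n/2\rceil$ nodes of largest $|b_v|$, and let $\Delta$ be the largest $|b_v|$ outside $L$. Form $b^{(1)}$ by moving all demands outside $L$ to one node of $L$. Then $\|b-b^{(1)}\|_1\le n\Delta$.

**LEMMA 8.** *An optimal flow $x^{(1)}$ for $b^{(1)}$ can be found from one General Problem on $L$, two all-pairs distance computations, and $O(n^{2.4})$ further operations.*

PROOF. Compute the distances $D_{ij}$. Let $f$ solve the problem on $L$ with costs $D_{ij}$ and demands $b^{(1)}$. Whenever $f_{ij}>0$, add to the original network an arc $(j,i)$ of length $-D_{ij}$. A negative cycle in this network would improve $f$, so there is none.

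Let $y$ give the distances from a fixed node in the enlarged network. It is adequate on the original arcs, and $y_j-y_i=D_{ij}$ whenever $f_{ij}>0$. Each such pair is therefore joined by a path of tight original arcs. Apply (T4) to the tight original arcs, and route all amounts destined for $j$ along its in-tree. This takes $O(n)$ operations for each $j$. The resulting flow is optimal by (1). ∎

If $\Delta=0$, the problem is solved. Otherwise put $\varepsilon=\Delta/(2n)$.

**LEMMA 9.** *Given $x^{(1)}$, one Simple Problem on $2n$ nodes and $\tilde O(n^2)$ further operations yield an optimal flow $x^{(2)}$ for some demands $b^{(2)}$ with $\|b-b^{(2)}\|_1\le\varepsilon$.*

PROOF. Put $z_e=\max(0,\,x^{(1)}_e-n\Delta)$ and $u=\Delta/(4n^2)$. The vector $(b-\partial z)/u$ has $\ell_1$-norm $O(n^5)$. Round all its entries but the last down to integers, and choose the last to make the sum zero. Call the result $d$, and put $b^{(2)}=\partial z+ud$. Then $\|b-b^{(2)}\|_1\le2nu=\varepsilon$.

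Since $\|b^{(1)}-b^{(2)}\|_1\le2n\Delta$, Lemma 7 with $\Phi=\emptyset$ shows that some optimal flow for $b^{(2)}$ dominates $z$. Therefore $z+uf$ is optimal for $b^{(2)}$ whenever $f$ is optimal for $d$.

To find $f$, put $U=\|d\|_1+1$. Give row $i$ the supply $U+d_i^-$ and column $i$ the demand $U+d_i^+$. Use the costs $c_{ij}$, with $c_{ii}=0$. This is a Simple Problem with $S=O(n^6)$. The off-diagonal entries of any solution form a flow for $d$ of the same cost. Conversely, every acyclic flow for $d$ extends to a solution by filling in the diagonal. ∎

**LEMMA 10.** *Given $x^{(2)}$, one General Problem on at most $3n/4$ nodes and $\tilde O(n^2)$ further operations yield an optimal flow for $b$.*

PROOF. Let $\Phi$ be a spanning forest of the arcs with $x^{(2)}_e>\varepsilon$. A node of $L$ has $|b^{(2)}_v|\ge\Delta-\varepsilon>n\varepsilon$, so it meets such an arc. Hence $\Phi$ has at most $n-|L|/2\le3n/4$ trees, isolated nodes included.

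Take a budget $\pi$ tight on $\Phi$. Contract the trees, sum their demands, and use the costs $s_e(\pi)$, keeping the cheapest among parallel arcs. An optimal budget for $b^{(2)}$ is tight on $\Phi$, so it differs from $\pi$ by a constant on each tree. The contracted network therefore has no negative loop or cycle.

Drop the loops and solve the contracted problem. Put its flow on the corresponding original arcs, and meet the demands inside each tree by signed flows on $\Phi$. By (1), the result is optimal when the signs on $\Phi$ are unrestricted. Lemma 7, with $\bar x=x^{(2)}$, converts it to an optimal flow. ∎

The three lemmas together give the reduction.

**THEOREM 2.** *A General Problem on $n$ nodes reduces, with $O(n^{2.4})$ operations, to two all-pairs distance computations on $n$ nodes, one Simple Problem on $2n$ nodes, and two General Problems on at most $\lceil n/2\rceil$ and $3n/4$ nodes.*

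## 4. THE METHOD

The method consists of two routines. The second calls the first and itself.

**Routine I (Simple Problem).** Start with all arcs. Compute the weights of Lemma 3, draw the samples, and prepare the search. Perform a random number of steps, at most $B$, and finish the round. Repeat until the finishing gap is zero.

**Routine II (General Problem).** If $n$ is below a fixed constant, use (T2). Otherwise proceed in three stages.

1. Solve the problem on the half of the nodes with the largest demands in absolute value, and route its solution along shortest paths (Lemma 8). Stop if $\Delta=0$.
2. Use Routine I to bring the error in the demands down to $\Delta/(2n)$ (Lemma 9).
3. Contract the arcs whose flow exceeds this amount, solve the smaller problem, and lift its solution (Lemma 10).

**THEOREM 3.** *Let $\alpha>2.8$. Suppose that all-pairs distances, for real lengths without negative cycles, can be found by a Las Vegas algorithm in $O(n^\alpha)$ expected operations. Then a Las Vegas algorithm with the same bound solves the transportation problem on $n$ nodes with arbitrary real supplies, demands and costs. This holds also for every minimum-cost flow problem without capacities or negative cycles.*

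PROOF. Let $T(n)$ bound the expected cost of Routine II on at most $n$ nodes. By Theorems 1 and 2,

$$T(n)\le T(\lceil n/2\rceil)+T(\lfloor3n/4\rfloor)+O(n^\alpha).$$

Since $(1/2)^\alpha+(3/4)^\alpha<0.6$, it follows that $T(n)=O(n^\alpha)$. ∎

One more distance computation, in the residual network of the optimal flow, gives an optimal budget. Inserting (T6), we obtain the following.

**COROLLARY 1.** *The transportation problem on $n$ nodes with arbitrary real data, and its dual, can be solved exactly by a Las Vegas algorithm in $O(n^{2.998})$ expected operations.*

## 5. AN EXAMPLE

We follow the stages of Routine II on four nodes. Let $W\ge5$ be any real number, and take

$$b=(-W-1,\ -\sqrt2,\ W+\sqrt2,\ 1),$$

$$c_{13}=1,\qquad c_{14}=4,\qquad c_{23}=2,\qquad c_{24}=3 .$$

All other arcs have prohibitive cost.

*Stage 1.* Here $L=\{1,3\}$ and $\Delta=\sqrt2$. Moving the two small demands to node 3 leaves a problem on two nodes, with solution $x^{(1)}_{13}=W+1$.

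*Stage 2.* We set aside $z_{13}=W+1-4\sqrt2$. In units of $u=\sqrt2/64$, the remaining demands round to $d=(-256,-64,274,46)$, in which $W$ no longer appears. The optimal flow for $d$ is $f_{13}=256$, $f_{23}=18$, $f_{24}=46$.

*Stage 3.* All three arcs carry more than $\varepsilon=8u$, so contraction leaves a single node. Meeting the true demands on this tree gives

$$x_{13}=W+1,\qquad x_{23}=\sqrt2-1,\qquad x_{24}=1 .$$

*Check.* The budget $y=(0,-1,1,2)$ is adequate, and $c\cdot x=b\cdot y=W+2+2\sqrt2$.
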